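\documentclass[onecolumn,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\theoremstyle{remark}
\newtheorem{theorem}{\indent\emph{\textbf{Theorem}}}

\begin{document}

\title{Optimal state preparation for pure-state-based tomography:\\
a square-root law for real density matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pure-state-based tomography is a subroutine of a quantum algorithm for association rules mining (ARM). Its central step turns copies of a $d$-dimensional state $\rho$ into the pure state whose amplitudes are proportional to the entries of $\rho$. For rank $r$ and error $\epsilon$, known methods use $\cO(rd/\epsilon^2)$ copies, which is optimal for complex states. In this paper, we show that real states, the kind that occurs in ARM, are polynomially easier. For $3\le r\le d$ their copy complexity is $\Theta(r^{3/2}\sqrt d/\epsilon+r^2/\epsilon^2)$. For real states of any rank with purity bounded below, the running time can also be reduced to nearly $\sqrt d$. Under the original assumption that all eigenvalues are at least $1/\kappa$, we replace the bound $\cO(\kappa^3/\epsilon^3)$ by $(1+o(1))(d^2-1)/\epsilon^2$ copies with $\cO(\log d)$ gates per copy, and show that the constant is optimal for $\kappa\ge2d$.
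\end{abstract}

\maketitle

\emph{Introduction.---}Many quantum algorithms for data analysis receive a matrix in the form of copies of a quantum state $\rho$. There are three main ways to use such an input. The first is tomography, which returns a classical description of $\rho$ \cite{OW,PSTW}. The second is density matrix exponentiation, which treats $\rho$ as a Hamiltonian \cite{QPCA}. The third converts the copies into a block encoding \cite{GP,WZ}, to which singular value transformation can be applied \cite{GSLW}.

In their algorithm for association rules mining (ARM), Yu, Gao, Wang and Wen \cite{YGWW} proposed converting the copies into the pure state $\ket{\psi_\rho}\propto\sum_{ij}\rho_{ij}\ket i\ket j$, and reading the large entries of $\rho$ from it. Their main theorem states that $\cO(\kappa^3/\epsilon^3)$ copies and time $\cO(T_\rho\kappa^3/\epsilon^3)$ suffice for error $\epsilon$. Here $T_\rho$ is the time to generate a copy, and all $d$ eigenvalues are assumed to be at least $1/\kappa$, so that $\kappa\ge d$. For approximately low-rank states they state a version with $\cO(\sqrt d/(\epsilon_{eff}^3\epsilon^3))$ copies, where $\epsilon_{eff}$ is an eigenvalue cutoff. This is the version used in ARM.

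Later work implies better general bounds. Write $P=\tr\rho^2$, which is at least $1/r$ for rank $r$. The estimator of O'Donnell and Wright \cite{OW} has mean squared Frobenius error $\cO(d/n)$ on $n$ copies. Hence $\cO(d/(P\epsilon^2))$ copies suffice, at the price of full tomography. Amplitude amplification needs $\cO(\sqrt{d/P})$ calls to a block encoding \cite{AM}. Simulating these calls \cite{GP,WZ} gives the same number of copies up to logarithmic factors. Utsumi \emph{et al.} \cite{UNWT} treat the closely related canonical purification, also at a cost linear in $d$. In the other direction, Fanizza, Grinko, Scharnhorst and Spilecki \cite{FGSS} proved that transposing a normalized projector of rank $r\le d/2$ takes $\Omega(rd/\epsilon^2)$ copies. For such a state, $\rho^T$ is a marginal of $\ket{\psi_\rho}$. Thus $\Theta(rd/\epsilon^2)$ is the right order for complex states of rank $r$, and the $\sqrt d$ bound stated in \cite{YGWW} cannot hold for all low-rank states.

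In this letter, we show that this barrier disappears when $\rho$ has real entries, as it does in ARM. Our main result (Theorems \ref{th:upper} and \ref{th:lower}) is that real states of rank at most $r$, where $3\le r\le d$, have copy complexity
\begin{equation}
\Theta\Big(\frac{r^{3/2}\sqrt d}{\epsilon}+\frac{r^2}{\epsilon^2}\Big).
\label{eq:main}
\end{equation}
Theorem \ref{th:fast} obtains the $\sqrt d$ scaling in time as well, with no assumption on the rank. Before turning to real states, we settle the original setting of \cite{YGWW}, including the leading constant, uniformly in the dimension (Theorems \ref{th:stream} and \ref{th:trees}).

\emph{Review of the problem.---}We first fix the notation. For a matrix $A$, put $\ket A=\sum_{ij}A_{ij}\ket i\ket j$, so that $(B\otimes C)\ket A=\ket{BAC^T}$ and $\ket{\psi_\rho}=\ket\rho/\sqrt P$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The swap operator is $S$, and $Q=I-\proj{\psi_\rho}$. We assume $d\ge2$, and all implied constants are absolute.

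An algorithm is a channel that maps $\rho^{\otimes n}$ to a state $\omega$ on $\mathbb C^d\otimes\mathbb C^d$. Its \emph{infidelity} is $\tr Q\omega$, and it has \emph{error} $\epsilon$ if $\tr Q\omega\le\epsilon^2$. For a pure output with a suitable phase, this is the Euclidean error of \cite{YGWW} up to a factor $1+\cO(\epsilon^2)$. In the running time, one- and two-qubit gates, qubit measurements and classical evaluations of elementary functions have unit cost.

We will use the following known facts. A block encoding of $A$ with normalization $\alpha$ is a unitary whose top left block is $A/\alpha$.

(F1) Every state $\tau$ on $l$ qubits has a block encoding with normalization $2$ such that a call to it or its inverse, possibly controlled, can be simulated to diamond distance $\theta$ with $\poly(1/\theta)$ copies of $\tau$ and $l\poly(1/\theta)$ gates \cite{GP,WZ}.

(F2) Block encodings can be multiplied and linearly combined. The normalizations multiply in the first case and add, weighted by the moduli of the coefficients, in the second. If $A$ is Hermitian and $f$ is a real odd polynomial bounded by $1$ on $[-1,1]$, then $f(A/\alpha)$ can be block encoded with normalization $1$ using $\cO(\deg f)$ calls \cite{GSLW}.

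(F3) For $d$ a power of two, a uniformly random real Clifford operator can be sampled and applied in time $\poly(\log d)$ \cite{HFGW}. Each of its columns has the same moments up to degree $7$ as a uniformly random unit vector of $\mathbb R^d$ \cite{NRS}.

(F4) There is a channel, called random purification, that maps $\rho^{\otimes n}$, for every $\rho$ of rank at most $r$, to a mixture of states $\ket G^{\otimes n}$ with $G\in\mathbb C^{d\times r}$ and $GG^\dagger=\rho$ \cite{TWZ}.

(F5) With $|A|=(A^\dagger A)^{1/2}$, one has $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$ \cite{AY}.

\emph{Pure-state-based tomography of arbitrary states.---}We begin with an algorithm that needs neither phase estimation nor a bound on the eigenvalues.

\begin{theorem}\label{th:stream}
Let $0<a\le1/10$. There is an algorithm, depending only on $n$, $d$ and $a$, that reads $n$ copies of $\rho$ one at a time and uses $\cO(\log d)$ qubits and time $\cO(n(T_\rho+\log d))$. Whenever $nP\ge d/a^4$, its infidelity is at most $(1+\cO(a))(d/P-1)/n$.
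\end{theorem}

\begin{proof}
The idea is to let each copy rotate a memory slightly from $\ket\Phi=\ket I/\sqrt d$ towards $\ket{\psi_\rho}$. A single step is an instance of the generalized density matrix exponentiation of \cite{HME}. The sharp constant comes from using unequal angles. Put $x=d/(nP)\le a^4$ and $c=d/P-1$, so that $x/2\le c/n\le x$. Put $k=\lceil an\rceil$ and $m=n-3k=(1-\cO(a))n$.

1. Perform $k$ swap tests. Average their $\pm1$ outcomes and clip the result to $[1/d,1]$ to obtain $\hat P=(1+u)P$. Since $1/(kP^2)\le x/a$,
\begin{equation}
\E u^2\le x/a\le a^3,\qquad \E u^4=\cO(x^2/a^2)=\cO(a^2x).
\label{eq:u}
\end{equation}
The event $|u|>1/2$ therefore adds $\cO(a^2x)$ to the infidelity. From now on let $|u|\le1/2$. Then $z=(1+u)^{-1/2}$ satisfies $|z-1|\le|u|$.

2. The memory consists of a flag qubit and two registers $1,2$. It starts in $\ket v=\ket0\ket\Phi$, and the goal is $\ket w=\ket1\ket{\psi_\rho}$. One step places a fresh copy in register $3$, applies $e^{\theta(B-B^\dagger)}$ with
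\[
B=\ket1\bra0\otimes S_{13}(\proj\Phi\otimes I),
\]
and discards the copy. Call this channel $\mathcal E_\theta$. The unitary is a flag rotation conditioned on $\ket\Phi$, conjugated by a flag-controlled swap. It takes $\cO(\log d)$ gates, because $\ket\Phi$ can be prepared with that many \cite{SV}.

The operator $B$ is a partial isometry with $B^2=0$, and $\tr_3[B(I\otimes\rho)]=\beta\ket w\bra v$ with $\beta=\sqrt{P/d}$. So $\mathcal E_\theta$ agrees to first order with the channel $\mathcal R_\theta$ that rotates the $(v,w)$ plane by the angle $\beta\theta$. The second derivatives of both channels have norm at most $4$. Hence, for Hermitian $X$,
\begin{equation}
\|(\mathcal E_\theta-\mathcal R_\theta)X\|_1\le4\theta^2\|X\|_1 .
\label{eq:step}
\end{equation}

3. A run is specified by angles $0=\phi_0\le\phi_1\le\dots\le\pi/2$ with increments $\Delta_t=\phi_t-\phi_{t-1}$. Step $t$ uses $\theta_t=\Delta_t(d/\hat P)^{1/2}=z\Delta_t/\beta$. Put $\Sigma=\sum_t\theta_t^2$. By (\ref{eq:step}), the memory state $\omega_t$ is within $4\Sigma$ in trace norm of the pure state $\xi_t$ with vector $\cos(z\phi_t)\ket v+\sin(z\phi_t)\ket w$.

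We need a finer bound on the weight of $Q'=I-\proj v-\proj w$. Since $Q'B^\dagger=0$, every unit vector $y$ of register $3$ satisfies
\[
Q'e^{\theta(B-B^\dagger)}\ket{v,y}=\sin\theta\,Q'B\ket{v,y},\qquad
\|Q'e^{\theta(B-B^\dagger)}\ket{w,y}\|\le1-\cos\theta .
\]
Also $\bra wB\ket v=\rho/\sqrt{dP}$ on register $3$. The mean of $\|Q'B\ket{v,y}\|^2$ over the spectral decomposition of $\rho$ is thus $1-\tr\rho^3/(dP)\le1-P/d=\beta^2c$. The rotation $\mathcal R_\theta$ preserves the weight of $Q'$. Applying (\ref{eq:step}) to $\omega_{t-1}-\xi_{t-1}$ gives
\[
\tr Q'(\omega_t-\omega_{t-1})\le\tr Q'\mathcal E_{\theta_t}(\xi_{t-1})+16\theta_t^2\Sigma
\le\big(z\sqrt c\,\Delta_t|\cos z\phi_{t-1}|+\theta_t^2/2\big)^2+16\theta_t^2\Sigma .
\]
By Minkowski's inequality, the final weight $\ell$ of $Q'$ obeys
\begin{equation}
\sqrt\ell\le z\Big(c\sum_t\Delta_t^2\cos^2z\phi_{t-1}\Big)^{1/2}+5\Sigma .
\label{eq:leak}
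\end{equation}

4. Make a run of $m$ steps with $\sin\phi_t=(1-a^2)t/m$, and measure the flag. If it is $1$, output registers $1,2$. This branch contributes at most $\ell$ to the infidelity.

Here $\Delta_t\cos\phi_t\le1/m$ and $\cos\phi_t\ge a$. So $\Delta_t\le1/(am)$, $\sum_t\Delta_t^2\le\pi/(2am)$ and $\Sigma=\cO(x/a)=\cO(a\sqrt x)$. Inserting $|\cos z\phi_{t-1}|\le\cos\phi_t+\Delta_t+2|u|$ in (\ref{eq:leak}) gives
\[
\sqrt\ell\le\sqrt{c/n}\,\big(1+\cO(a+|u|/\sqrt a)\big).
\]
By (\ref{eq:u}), the mean contribution is at most $(1+\cO(a))c/n$.

5. The flag is $0$ with probability at most $\cos^2z\phi_m+4\Sigma=\cO(a^2+u^2)$. In that case reset the memory, make a run on the last $k$ copies with $\phi_t=\pi t/(2k)$, and output registers $1,2$. By the trace norm bound in step 3, this output has infidelity $\cO(u^2+x/a)$. By (\ref{eq:u}), the product of these two bounds has mean $\cO(ax)=\cO(ac/n)$.
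\end{proof}

Since $P\ge1/d$, we may take $a=(d^2/n)^{1/4}$. For small $\epsilon$, it follows that $(1+\cO(\sqrt\epsilon))(d^2-1)/\epsilon^2$ copies suffice for every state. The next theorem shows that this is optimal under the assumption of \cite{YGWW} as soon as $\kappa\ge d/(1-\epsilon^{2/3})$.

\begin{theorem}\label{th:trees}
Let $\mathcal V$ be the space of traceless Hermitian $d\times d$ matrices, or the space of traceless real symmetric ones, and let $N$ be its real dimension. An algorithm with error $\epsilon<1$ on all states $(I+X)/d$ with $X\in\mathcal V$ and $\|X\|<\epsilon^{2/3}$ uses $n\ge(1-\cO(\epsilon^{2/3}))N/\epsilon^2$ copies.
\end{theorem}

\begin{proof}
We integrate by parts against a prior, as in the van Trees inequality \cite{GL}. The information measure is that of the right logarithmic derivative, which Marvian \cite{Marvian} used to limit the distillation of pure states. Put $\eta=\epsilon^{2/3}$, which we may assume to be small. Let $E_1,\dots,E_N$ be an orthonormal basis of $\mathcal V$, and let $\partial_j$ be the derivative along $E_j$.

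1. Give $X$ the density $p\propto\det(I-X^2/\eta^2)^{m}$ on $\{X\in\mathcal V:\|X\|<\eta\}$, with $m=4d$. It vanishes to order at least $m$ at the boundary, so no boundary terms occur below. We claim that
\[
J_0=\E\|\nabla\log p\|^2\le64d^3/\eta^2 .
\]
By scaling, take $\eta=1$. Put $R_\pm=(I\pm X)^{-1}$ and $t=\tr(I-X^2)^{-1}$. Integrating by parts, and completing $\{E_j\}$ to an orthonormal basis of all Hermitian matrices, we get
\[
J_0=m\,\E\sum_{j,\pm}\tr(R_\pm E_jR_\pm E_j)\le m\,\E\sum_\pm(\tr R_\pm)^2\le4m\,\E t^2 .
\]
Moreover $X\cdot\nabla\log p=-2m(t-d)$ and $\|X\|_F^2\le d$, so $4m^2\E(t-d)^2\le dJ_0$. Thus $J_0\le8md^2+2dJ_0/m=32d^3+J_0/2$. Since $J_0$ is finite, the claim follows.

2. Let $\tau=\rho^{\otimes n}$. Let $L_j$ be $\partial_j\log p$ plus the sum of $E_j(I+X)^{-1}$ over the $n$ copies. Then $\partial_j(p\tau)=pL_j\tau$. Because $\tr E_j=0$, the cross terms in $\tr L_j\tau L_j^\dagger$ vanish, and
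\[
J=\E\sum_j\tr L_j\tau L_j^\dagger\le\frac{nN}{d(1-\eta)}+\frac{64d^3}{\eta^2}.
\]

3. Put $b=\|I+X\|_F\le(1+\eta)\sqrt d$, $\Pi=\sum_j\proj{E_j}$ and $M_j=Q\ket{E_j}\bra{\psi_\rho}$. From $\partial_j\ket{\psi_\rho}=Q\ket{E_j}/b$ we obtain
\[
b\sum_j\partial_jM_j=Q\Pi Q-Q\Pi\proj{\psi_\rho}-\tr(Q\Pi)\proj{\psi_\rho}.
\]
Since $\|\Pi\ket{\psi_\rho}\|\le\eta$, this gives
\[
-\mathrm{Re}\sum_j\tr(\omega\,\partial_jM_j)\ge\frac{(N-\eta^2)(1-\epsilon^2)-\eta-\epsilon^2}{b}\ge(1-\cO(\eta))\frac N{\sqrt d}.
\]

4. Let $V$ be a Stinespring isometry of the algorithm. Integration by parts, the Cauchy--Schwarz inequality and $\sum_jM_jM_j^\dagger\le Q$ give
\[
\Big|\E\sum_j\tr(\omega\,\partial_jM_j)\Big|
=\Big|\E\sum_j\tr\big[\sqrt\tau\,V^\dagger(M_j\otimes I)\,VL_j\sqrt\tau\big]\Big|\le\epsilon\sqrt J .
\]
Hence $n\ge(1-\cO(\eta))N/\epsilon^2-64d^4/(N\eta^2)$. The last term is $\cO(\eta N/\epsilon^2)$, because $N\ge d^2/2$ and $\eta^3=\epsilon^2$.
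\end{proof}

\emph{Quantum algorithms for real states.---}For real $\rho$ we have $(\rho\otimes\rho)\ket I=\ket{\rho^2}$. The vector $\ket I$ is detected in a given pair of registers with probability only of order $1/d$, but $\sqrt d$ registers already contain about $d$ pairs. A similar birthday effect underlies the distributed inner product estimation of Anshu, Landau and Liu \cite{ALL}. We adapt both of its estimators, one based on collisions and one on a collective measurement, to the preparation of a state.

\emph{1. Real states of arbitrary rank.}

\begin{theorem}\label{th:fast}
Suppose $\rho$ is real and $\tr\rho^2\ge P_0$, where $P_0$ is known. Then $\ket{\psi_\rho}$ can be prepared with error $\epsilon$ from $\sqrt d\,\poly(1/(P_0\epsilon))$ copies, in time $\sqrt d\,(T_\rho+\poly(\log d))\poly(1/(P_0\epsilon))$.
\end{theorem}

\begin{proof}
The idea is to build a block encoding of $\proj{\rho^2}$ out of collisions, and then to remove one power of $\rho$ on each side. Pad $d$ to a power of two. For a small absolute constant $c$, put
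\[
\theta=c\epsilon P_0^2,\qquad m=\lceil\theta^{-4}\rceil,\qquad\gamma=\theta^9 .
\]
If $\gamma d<4$, Theorem \ref{th:stream} suffices. Otherwise let $L=\lfloor\sqrt{\gamma d}\rfloor$ and $g=L^2/(d+2)=\Theta(\gamma)$.

1. Draw a random real Clifford operator, with columns $o_1,\dots,o_d$. A \emph{probe} applies the swap test to two copies of $\rho$, with outcome $s=\pm1$, and measures the first copy in the basis $\{o_x\}$. The outcome $x$ has probability $p_x=\bra{o_x}\rho\ket{o_x}$. The second copy is left in the unnormalized state $(p_x\rho+s\rho\proj{o_x}\rho)/2$.

2. Make two lists of $L$ probes with the same basis. Let $C$ count the pairs of probes, one from each list, that have equal outcomes $x$. If $C=1$, keep the two remaining registers of that pair, and store the product of their signs in a qubit. Otherwise use a fixed state and a uniformly random sign. This prepares a state $\Xi=\proj0\otimes\Xi_++\proj1\otimes\Xi_-$ from $4L$ copies. The collisions are found by sorting, so the additional time is $L\poly(\log d)$.

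Suppose we added up the signed states of all colliding pairs, whatever the value of $C$. By (F3), $\E(\proj{o_x})^{\otimes2}=(I+S+\proj I)/(d(d+2))$. So the mean of this sum is
\[
L^2\,\E\sum_x(\rho\proj{o_x}\rho)^{\otimes2}=g\big[(\rho^2\otimes\rho^2)(I+S)+\proj{\rho^2}\big].
\]
It differs from $\Xi_+-\Xi_-$ by at most $\E[C1_{C\ge2}]\le\E[C(C-1)]$ in trace norm. Given the basis, two distinct pairs both collide with probability $\sum_xp_x^3$ or $(\sum_xp_x^2)^2\le\sum_xp_x^3$. By convexity and (F3), $\E p_x^3\le15/d^3$. Hence $\E[C(C-1)]\le15L^4/d^2\le15\gamma^2$. The operator
\[
K_0=g^{-1}(\Xi_+-\Xi_-)-(\rho^2\otimes\rho^2)(I+S)
\]
therefore satisfies $\|K_0-\proj{\rho^2}\|=\cO(\gamma)$.

3. Assume for now exact access to the block encodings of $\rho$ and $\Xi$ in (F1). The operators $\Xi_\pm$ are blocks of $\Xi$, so (F2) gives a block encoding of $K_0$ with normalization $\cO(1/\gamma)$.

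The odd polynomial $f(t)=\frac tm\sum_{j=0}^{m-1}(1-t^2)^j$ is bounded by $1$ on $[-1,1]$. Put $F=\frac m2f(\rho/2)$. Then $F\rho^2=\rho-\rho(I-\rho^2/4)^m$. Since the eigenvalues of $\rho$ sum to $1$,
\[
\|F\rho^2-\rho\|_F^2\le\max_{\lambda\ge0}\lambda e^{-m\lambda^2/2}\le m^{-1/2}.
\]
So $K=(F\otimes I)K_0(F\otimes I)$ satisfies $\|K-\proj\rho\|=\cO(m^{-1/4}+m^2\gamma)=\cO(\theta)$. It has a block encoding with normalization $\cO(m^2/\gamma)$ that uses $\cO(m)$ calls.

4. Apply this block encoding to two fresh copies and postselect on its ancillas. Since $\rho$ is real,
\[
\big\|\proj\rho\sqrt{\rho\otimes\rho}\big\|_F^2=P\tr\rho^4\ge P^4 .
\]
For small $c$ we get $\|K\sqrt{\rho\otimes\rho}\|_F\ge P_0^2/2$, while $\|QK\sqrt{\rho\otimes\rho}\|_F=\cO(\theta)$. Thus the postselected state has infidelity at most $\epsilon^2/3$, and it is obtained with probability at least $1/\poly(1/\theta)$.

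Repeat $\poly(1/\theta)$ times, so that all attempts fail with probability at most $\epsilon^2/3$. Finally, simulate all calls by (F1), with total error $\epsilon^2/3$. This takes $\poly(1/\theta)$ independent copies of $\rho$ and of $\Xi$.
\end{proof}

The degree of this polynomial is large, and we have not optimized it. When the rank is bounded, a different algorithm has the optimal dependence on every parameter.

\emph{2. Real states of rank at most $r$.}

\begin{theorem}\label{th:upper}
There is an algorithm that, given $n$ copies of a real state of rank at most $r$, has infidelity
\[
\cO\Big(\frac r{nP}+\frac{r^2d}{n^2P}\Big).
\]
In particular, $\cO(r^{3/2}\sqrt d/\epsilon+r^2/\epsilon^2)$ copies suffice for error $\epsilon$.
\end{theorem}

\begin{proof}
As in \cite{PSTW}, we apply Hayashi's measurement \cite{Hayashi} to a random purification $G$. There are in general too few copies to learn $G$. The idea is to learn only the $r\times r$ matrix $G^TG$, which tells us how to join two further copies of $\ket G$ into $\ket\rho$. We may assume $n=3h$.

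1. Apply (F4), and condition on the purification $G$. Since $\rho$ is real, $G=R\Lambda^{1/2}W$. Here $R$ is a real $d\times r$ matrix with orthonormal columns, $\Lambda\ge0$ is diagonal, and $W$ is unitary. Thus $\rho=R\Lambda R^T$ and $G^TG=W^T\Lambda W$.

2. Measure $h$ copies with the POVM $(\proj Y)^{\otimes h}d\mu(Y)/h!$ on the symmetric subspace, where $\mu$ is the standard complex Gaussian measure on $\mathbb C^{d\times r}$. The outcome has density $|\langle G|Y\rangle|^{2h}/h!$ with respect to $\mu$, so only its component along $G$ is reweighted. We can therefore write
\[
e^{-i\varphi}Y=tG+N,\qquad t=\sqrt\gamma-\langle G|N\rangle .
\]
Here $\varphi$ is a phase, $N\sim\mu$, and $\gamma$ is an independent Gamma variable with mean and variance $h+1$. Then
\[
e^{-2i\varphi}Y^TY-hG^TG=(t^2-h)G^TG+t(G^TN+N^TG)+N^TN .
\]
The moments we need are $\E|t^2-h|^2=\cO(h)$, $\E|t|^4=\cO(h^2)$, $\E\|G^TN\|_F^4\le2r^2$ and $\E\|N^TN\|_F^2=dr(r+1)$. Hence $\Delta=\|e^{-2i\varphi}Y^TY/h-G^TG\|_F$ satisfies
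\begin{equation}
\E\Delta^2=\cO(r/h+r^2d/h^2).
\label{eq:Delta}
\end{equation}

3. Compute a unitary $M$ with $Y^TY=M|Y^TY|$. Split the remaining copies of $\ket G$ into $h$ pairs. In each pair, test whether the two purifying registers are in the state $\ket M/\sqrt r$. On success, the other two registers hold the unnormalized vector $\ket{G\bar MG^T}/\sqrt r$. Output them at the first success. If all tests fail, output any state.

4. To bound the error, put $T=e^{-2i\varphi}\bar WY^TYW^\dagger/h$ and $M'=e^{-2i\varphi}\bar WMW^\dagger$. Then $\|T-\Lambda\|_F=\Delta$ and $T=M'|T|=|T^\dagger|M'$. By (F5), both $\|(M'-I)\Lambda\|_F$ and $\|\Lambda(M'-I)\|_F$ are at most $(1+\sqrt2)\Delta$. Also $e^{2i\varphi}G\bar MG^T=R\Lambda^{1/2}\overline{M'}\Lambda^{1/2}R^T$. The Cauchy--Schwarz inequality gives
\[
\|e^{2i\varphi}G\bar MG^T-\rho\|_F^2=\sum_{ij}\Lambda_{ii}\Lambda_{jj}|(M'-I)_{ij}|^2
\le\|\Lambda(M'-I)\|_F\|(M'-I)\Lambda\|_F\le9\Delta^2 .
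\]
No lower bound on the nonzero eigenvalues is involved here. The squared distance from $\ket{\psi_\rho}$ to the line of the output vector is its infidelity, which is thus at most $9\Delta^2/P$.

If $6\Delta\le\sqrt P$, each test succeeds with probability at least $P/(4r)$, and all of them fail with probability at most $4r/(hP)$. The event $6\Delta>\sqrt P$ has probability at most $36\E\Delta^2/P$. The theorem follows from (\ref{eq:Delta}) and $P\ge1/r$.
\end{proof}

\emph{3. Optimality.}

\begin{theorem}\label{th:lower}
There is an absolute constant $\epsilon_0>0$ with the following property. If $3\le r\le d$ and $0<\epsilon\le\epsilon_0$, every algorithm with error $\epsilon$ on all real states of rank at most $r$ uses $\Omega(r^{3/2}\sqrt d/\epsilon+r^2/\epsilon^2)$ copies.
\end{theorem}

\begin{proof}
The idea is to give the algorithm a purification that is twisted by a hidden unitary $U$. In a suitable representation the input is holomorphic in $U$, whereas the target contains $\bar U$. We show that this mismatch cannot be repaired with few copies.

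Theorem \ref{th:trees}, applied to real states on an $r$-dimensional subspace, gives $n\ge r^2/(4\epsilon^2)\ge2/\epsilon^2$. This proves the claim if $d<5r$. So let $d\ge5r$, and put
\[
k=\lfloor r/3\rfloor,\qquad D=\lfloor d/3\rfloor\ge5k,\qquad s=\tfrac1{16}\sqrt{k/D},\qquad\tau=cD/\epsilon,
\]
where $c\le1$ is a small absolute constant. We assume $2n\le s\tau k$ and derive a contradiction. This suffices, because $s\tau k=\Omega(r^{3/2}\sqrt d/\epsilon)$.

1. \emph{Hard states.} For $Z\in\mathbb C^{D\times k}$, let $H=ZZ^\dagger$ and $A=\tau I_k\oplus H\oplus\bar H$, padded with zeros. Its rank is at most $r$. Conjugation by the fixed unitary
$\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\-iI&iI\end{smallmatrix}\right)$
makes $H\oplus\bar H$ real, and it acts on $\ket A$ by a fixed unitary too. We may therefore assume that the algorithm has error $\epsilon$ on every state $\rho=A/\tr A$.

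2. \emph{A stronger input.} Write $\Exp(G)=\bigoplus_{j\ge0}\ket G^{\otimes j}/\sqrt{j!}$. For $U\in U(k)$, put $Y=\bar ZU$ and $G=\sqrt s(\sqrt\tau I_k\oplus Z\oplus Y)$. Then $GG^\dagger=sA$. Measuring $j$ on the normalized vector $\Exp(G)$, and discarding the column registers, gives a Poisson number of copies of $\rho$. The mean is $s\tr A\ge2n$. By Chebyshev's inequality there are fewer than $n$ copies with probability at most $2/n\le\epsilon^2$.

Under the standard factorization of Fock space, $\Exp(G)$ is the tensor product of a fixed vector with
\[
v=\Exp(\sqrt s(Z\oplus Y)),\qquad\|v\|^2=e^{2s\|Z\|_F^2}.
\]
So there is an isometry $V$, independent of $Z$ and $U$, such that $\Psi=Vv$ satisfies $\|(Q\otimes I)\Psi\|^2\le2\epsilon^2\|v\|^2$.

3. \emph{An approximate eigenvalue equation.} Let $\ket e=\ket{I_k\oplus0}/\sqrt k$, and let $a,b$ index the block $H$. Define the partial inner products $\Psi_0=\bra e\Psi$ and $\Psi_{ab}=\bra{a,b}\Psi$, and put $\Psi_\perp=\Psi-\ket e\otimes\Psi_0$. The linear map with components $\tau\sqrt k\bra{a,b}-H_{ab}\bra e$ annihilates $\ket A$, and its squared norm is at most $\tau^2k+\|H\|_F^2$. Also, the part of $\ket{\psi_\rho}$ orthogonal to $\ket e$ has squared norm at most $2\|H\|_F^2/(\tau^2k)$. Hence
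\begin{align*}
\sum_{ab}\|\tau\sqrt k\,\Psi_{ab}-H_{ab}\Psi_0\|^2&\le2\epsilon^2(\tau^2k+\|H\|_F^2)\|v\|^2,\\
\|\Psi_\perp\|^2&\le4\big(\epsilon^2+\|H\|_F^2/(\tau^2k)\big)\|v\|^2 .
\end{align*}
Define the bounded operators $B_{ab}=\tau\sqrt k\,V^\dagger(\ket e\bra{a,b}\otimes I)V$, which do not depend on $Z$ or $U$. We have
\[
(H_{ab}-B_{ab})v=V^\dagger\big[H_{ab}\Psi_\perp+\ket e\otimes(H_{ab}\Psi_0-\tau\sqrt k\,\Psi_{ab})\big].
\]
Now let $Z$ be standard complex Gaussian, and let $U$ be independent and Haar distributed. The weight $\|v\|^2$ changes the variance of the entries of $Z$ to $1/(1-2s)\le2$. Under this law $\|Z\|^8$ has mean $\cO(D^4)$ \cite[Theorem 4.4.5]{Ver}, and $\|H\|_F\le\sqrt k\|Z\|^2$. Consequently
\begin{equation}
\Gamma:=\frac{\E\sum_{ab}\|(H_{ab}-B_{ab})v\|^2}{\E\|v\|^2}
=\cO\Big(\epsilon^2\tau^2k+\epsilon^2kD^2+\frac{kD^4}{\tau^2}\Big)
=\cO\Big(c^2+\frac{\epsilon^2}{c^2}\Big)kD^2 .
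\label{eq:Gamma}
\end{equation}
The remaining steps show that $\Gamma\ge kD^2/16$ for any fixed bounded operators $B_{ab}$. This contradicts (\ref{eq:Gamma}) when $c$ is small and $\epsilon_0\le c^2$.

4. \emph{Removing the holomorphic terms.} We realize Fock spaces as spaces of entire functions that are square integrable against the standard complex Gaussian measure. Then $v=\exp(\sqrt s(\alpha\cdot Z+\beta\cdot Y))$ as a function of $\alpha,\beta\in\mathbb C^{D\times k}$, where $\alpha\cdot Z=\sum_{ai}\alpha_{ai}Z_{ai}$.

For fixed $U$, the Segal--Bargmann transform \cite{Janson} is the unitary from the square integrable functions of $Z$ to a second Fock space, with variables $z,y\in\mathbb C^{D\times k}$, given by
\[
e^{\alpha\cdot Z+\beta\cdot Y}\longmapsto e^{\alpha\cdot z+\beta\cdot y+\tr\alpha U\beta^T}.
\]
Indeed, the entries of $Z$ and $Y$ are orthonormal and $\E Z_{ai}Y_{bj}=\delta_{ab}U_{ij}$. So this map preserves the inner products of the exponentials, which span dense subspaces. It sends $v$ to
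\[
q(U)=\exp\big(\sqrt s(\alpha\cdot z+\beta\cdot y)+s\tr\alpha U\beta^T\big).
\]
It sends $B_{ab}v$ to $B_{ab}q$, because $B_{ab}$ acts only on the variables $\alpha,\beta$. Since $\bar Z=YU^\dagger$, we have $H_{ab}v=s^{-1}\sum_{ij}\bar U_{ij}\partial_{\alpha_{ai}}\partial_{\beta_{bj}}v$. Applying the same derivatives to $q$ shows that
\begin{equation}
H_{ab}v\longmapsto\big[z\bar Uy^T+\sqrt s(z\alpha^T+\beta y^T)+s\beta U^T\alpha^T+kI\big]_{ab}\,q .
\label{eq:Hv}
\end{equation}
All polynomial multiples of $q$ are square integrable, uniformly in $U$, because $s<1/2$. From now on norms include the average over $U$, so that $\|q\|^2=\E\|v\|^2$.

Let $\mathcal N$ be the projection in $L^2(U(k))$ onto the orthogonal complement of the polynomials in the entries $U_{ij}$. It annihilates every entire function of these entries. So it annihilates $q$, hence $B_{ab}q$, and also every term of (\ref{eq:Hv}) except the first. With $f_{ij}=\mathcal N(\bar U_{ij}q)$, we obtain
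\begin{equation}
\Gamma\|q\|^2\ge\sum_{ab}\Big\|\sum_{ij}z_{ai}y_{bj}f_{ij}\Big\|^2 .
\label{eq:N}
\end{equation}

5. \emph{Removing the factors $z$ and $y$.} The adjoint of multiplication by $z_{ai}$ is $\partial_{z_{ai}}$. For Fock vectors $g=(g_1,\dots,g_k)$ this gives
\[
\sum_a\Big\|\sum_iz_{ai}g_i\Big\|^2=D\|g\|^2+\langle g,\mathcal Jg\rangle,\qquad
(\mathcal Jg)_i=\sum_{aj}z_{aj}\partial_{z_{ai}}g_j .
\]
On the sector of degree $l$ in $z$, the operator $\mathcal J$ is the sum of the swaps of the index $i$ with the column indices of the $l$ particles. This is a Jucys--Murphy element acting on $(\mathbb C^k)^{\otimes(l+1)}$. Its eigenvalues are contents (column minus row) of boxes of Young diagrams \cite{OV}. By Schur--Weyl duality these diagrams have at most $k$ rows, so $\mathcal J\ge1-k$. Using this bound once for $z$ and once for $y$ in (\ref{eq:N}) yields
\begin{equation}
\Gamma\|q\|^2\ge(D-k)^2\sum_{ij}\|f_{ij}\|^2 .
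\label{eq:JM}
\end{equation}

6. \emph{The weight that survives $\mathcal N$.} Put $\zeta=s^2/(1-s)^2\le k/(225D)$. Gaussian integration, first over $z,y$ and then over $\alpha,\beta$, followed by the Cauchy identity \cite{Stanley}, gives
\[
\langle q(U'),q(U)\rangle\propto\det(I-\zeta UU'^\dagger)^{-D}=\sum_\nu\zeta^{|\nu|}\dim_D(\nu)\,\chi_\nu(UU'^\dagger).
\]
Here $\nu$ runs over partitions with $\ell(\nu)\le k$ rows, $\chi_\nu$ is the irreducible character of $U(k)$, and $\dim_l(\nu)$ is the dimension of the corresponding representation of $U(l)$. If a function has inner products $\sum_\nu c_\nu\chi_\nu(UU'^\dagger)$, then by Schur orthogonality its Peter--Weyl component of type $\nu$ has squared norm $c_\nu\dim_k(\nu)$. The fraction of $\|q\|^2$ of type $\nu$ is therefore
\[
w_\nu=(1-\zeta)^{Dk}\zeta^{|\nu|}\dim_D(\nu)\dim_k(\nu).
\]

Passing from $q$ to the tuple $(\bar U_{ij}q)_{ij}$ multiplies the inner products by $\overline{\tr UU'^\dagger}$. By Pieri's rule, this replaces $\chi_\nu$ by a sum of characters that includes $\chi_{\nu'}$, where $\nu'=(\nu_1,\dots,\nu_{k-1},\nu_k-1)$. If $\ell(\nu)<k$, the last entry of $\nu'$ is $-1$, so this type is orthogonal to all polynomials. In that case Weyl's dimension formula gives
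\[
\frac{\dim_k(\nu')}{\dim_k(\nu)}=\prod_{i<k}\frac{\nu_i+k-i+1}{\nu_i+k-i}\ge\prod_{\ell(\nu)<i<k}\frac{k-i+1}{k-i}=k-\ell(\nu).
\]
It follows that
\begin{equation}
\sum_{ij}\|f_{ij}\|^2\ge\|q\|^2\sum_\nu w_\nu\,(k-\ell(\nu)).
\label{eq:rows}
\end{equation}

7. \emph{Counting rows.} Take a $D\times k$ matrix with independent entries, each equal to $j\ge0$ with probability $(1-\zeta)\zeta^j$. Its shape under the Robinson--Schensted--Knuth correspondence has law $w$. Moreover, $\ell(\nu)$ is the greatest length of a chain of nonzero entries with strictly increasing row indices and strictly decreasing column indices \cite{Stanley,Joh}. For $L=\lceil k/2\rceil$, a union bound gives
\[
\Pr[\ell(\nu)\ge L]\le\binom DL\binom kL\zeta^L\le\Big(\frac{4e^2D\zeta}{k}\Big)^L\le\frac12 .
\]
So the sum over $\nu$ in (\ref{eq:rows}) is at least $k/4$. By (\ref{eq:JM}), $\Gamma\ge(D-k)^2k/4\ge kD^2/16$, as required.
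\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} prove (\ref{eq:main}). Taking $r=3$ also shows that the factor $\sqrt d$ in Theorem \ref{th:fast} is necessary for $P_0\le1/3$. Some restriction on $r$ is needed in Theorem \ref{th:lower}, since two copies of a real pure state already form $\ket{\psi_\rho}$. We do not claim (\ref{eq:main}) for $r=2$.

\emph{4. Mining frequent 2-itemsets.}
In \cite{YGWW}, the supports of the candidate 2-itemsets are proportional to the entries of $\sigma=D_f^TD_f/\tr(D_f^TD_f)$. Here $D_f$ is the binary transaction matrix restricted to the $M_1$ frequent items, so $\sigma$ is real. If $\sigma$ has at least one eigenvalue above $\epsilon_{eff}$, then $\tr\sigma^2\ge\epsilon_{eff}^2$. Theorem \ref{th:fast} then prepares $\ket{\psi_\sigma}$ from $\sqrt{M_1}\poly(1/(\epsilon_{eff}\epsilon))$ copies, and the error is measured against the full state, with no eigenvalues discarded. The $\sqrt{M_1}$ scaling used in \cite{YGWW} is thus attainable on the inputs of ARM, although it fails for complex states. If all nonzero eigenvalues exceed $\epsilon_{eff}$, Theorem \ref{th:upper} needs only
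\[
\cO\Big(\frac{\sqrt{M_1}}{\epsilon_{eff}^{3/2}\epsilon}+\frac1{\epsilon_{eff}^2\epsilon^2}\Big)
\]
copies, which improves both of the stated cubic exponents.

Our lower bounds concern algorithms that receive only copies. They do not apply when the circuit generating the state can be run in reverse, and we have not proved them under the further promise that all entries are nonnegative. Table \ref{tab:table1} compares the bounds.

\begin{table}[h]
\caption{\label{tab:table1}Copies used to prepare $\ket{\psi_\rho}$ with error $\epsilon$. The term $o(1)$ tends to zero with $\epsilon$, uniformly in $d$ and $\kappa$.}
\begin{ruledtabular}
\begin{tabular}{lll}
States & Earlier bounds & This letter\\ \hline
Eigenvalues $\ge1/\kappa$, $\kappa\ge2d$ & $\cO(\kappa^3/\epsilon^3)$ \cite{YGWW}, $\cO(d^2/\epsilon^2)$ \cite{OW} & $(1+o(1))(d^2-1)/\epsilon^2$, optimal\\
Real, purity $\ge P_0$ & $\cO(d/(P_0\epsilon^2))$ \cite{OW} & $\sqrt d\,\poly(1/(P_0\epsilon))$\\
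Real, rank $\le r$, $r\ge3$ & $\cO(rd/\epsilon^2)$ \cite{OW} & $\Theta(r^{3/2}\sqrt d/\epsilon+r^2/\epsilon^2)$
\end{tabular}
\end{ruledtabular}
\end{table}

\emph{Conclusion.---}We have determined how many copies the state preparation in pure-state-based tomography requires, both in its original setting and for real states of every rank from three to $d$. At fixed rank and accuracy, real states need quadratically fewer copies in the dimension than complex ones, and a running time of nearly $\sqrt d$ is possible whenever the purity is bounded below. Theorem \ref{th:upper} bounds only the number of copies. It remains open whether (\ref{eq:main}) can be reached with polylogarithmically many gates per copy.

\end{document}
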